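# On the Value of Damage Feedback for Channels that Wear Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, to third order, the throughput of sequences of constant composition codes over a binary-input channel that wears out, with and without feedback of the damage count. We assume that the alive channel has positive transition probabilities, that the error level is fixed below a channel-dependent constant, and that the total length grows in proportion to the damage threshold $S$, with wear as a binding constraint. Contrary to an earlier conclusion, feedback then increases the expected log-volume by an explicit constant times $\sqrt S$. Three blocks and two damage reports are optimal up to $o(S^{1/3})$. For sufficiently small maximal error probability, codes of arbitrary composition obey the same expansions. We also find the limiting shape of optimal code sequences without feedback. On every binary symmetric channel with a low enough budget of ones per channel use, their Hamming weights increase near the end of transmission. A ten-symbol example shows that optimal lengths can increase as well.

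## I. Introduction

In reliability theory, a component that accumulates damage can be operated on a schedule fixed in advance or according to its observed condition [2]. The same choice arises in communication. In the model of Wu, Varshney, and Tan [1], each transmitted 1 damages the channel with probability $\gamma$, and the channel dies once the damage exceeds a threshold $S$. A sequence of block codes of total length $N$ is sent, each with error probability at most $\eta$. The throughput is the expected log-volume of the blocks completed before death.

The authors of [1] express the best throughput of constant composition codes as a dynamic program and give a converse of similar form. They also make three structural statements.

1. They conclude that damage count feedback cannot increase the volume.
2. They observe numerically that later blocks are shorter and lighter, and ask whether this always holds.
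3. They suggest that constant composition codes may be asymptotically optimal.

Here we examine these statements through matching achievability and converse bounds. Let $\mu$ and $\sigma^2$, both of order $S$, be the mean and variance of the number of ones that the channel survives. We take $N=\lfloor\mu/p\rfloor$, where $p$ is fixed below the capacity-achieving frequency of ones. For alive channels with positive transition probabilities and small fixed $\eta$, the optimal volume of constant composition codes is $NI(p)$ minus the terms in Table I, up to $o(S^{1/3})$. Here $I$ is the mutual information, $\rho$ is the conditional information variance, and $K,J_0,J_1$ are the positive constants in (7). The binary symmetric channel BSC$(0.11)$ with $\eta=10^{-3}$, studied in [1], is covered.

**Table I. Losses relative to $NI(p)$**

| | order $S^{1/2}$ | order $S^{1/3}$ |
|---|---|---|
| **no feedback** | $\sqrt{N\rho(p)}\,Q^{-1}(\eta)+K\sigma$ | $J_0\,\sigma^{2/3}$ |
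| **damage count feedback** | $\sqrt{N\rho(p)}\,Q^{-1}(\eta)$ | $J_1\,\sigma^{2/3}$ |

The first statement is therefore false. The calculation in [1, Sec. III-B] correctly shows that feedback leaves the survival probability of a *fixed* code sequence unchanged, but it does not let later codes depend on the count. The gain $K\sigma\sim K\sqrt{Np(1-\gamma)/\gamma}$ exceeds the whole dispersion term when $\gamma$ is small.

Both rules in the second statement can fail, and imposing the rule on weights can cost $\Omega(S^{1/3})$. The third statement is true to third order if the error criterion is strengthened to a sufficiently small maximal error probability.

For channels that die at an exogenous time, state feedback is useless [3]. Output feedback can improve second-order rates of some memoryless channels [7], whereas the feedback used here says nothing about the noise. The closest analogue is dynamic pricing of a finite inventory. There, a fixed price comes within a square-root term of the fluid bound [8], and repeated re-optimization comes within a logarithmic term [9], [10]. The problem is also a stochastic knapsack with a time constraint; see [11], [12] for the role of adaptivity in knapsack problems. What distinguishes coding is that every adjustment starts a new block, which pays its own dispersion penalty.

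Our single-block estimates adapt standard finite blocklength arguments [4]–[6]. The optimization of block sizes parallels the point-density method of high-resolution quantization [13].

Section II describes the model. Sections III and IV prove the achievability and converse bounds. Section V studies the lengths and weights of optimal codes, and Section VI concludes.

## II. Channel Failure Model

While alive, the channel is memoryless, with output distribution $W_x$ on a finite alphabet for input $x\in\{0,1\}$. We assume that $W_0\ne W_1$, that $W_x(y)>0$ for all $x,y$, and that $0<\gamma<1$. Logarithms are natural. We write $Q$ and $\varphi$ for the standard Gaussian tail and density.

The $k$th transmitted one causes damage $D_k$. The $D_k$ are i.i.d. Bernoulli$(\gamma)$, independent of the messages and the noise. Let
$$L=\max\{h: D_1+\dots+D_h\le S\},\qquad F(h)=\Pr[L\ge h].$$
Thus $F(h)$ is the alive probability $B(S,h,\gamma)$ of [1]. Since $L+1$ is a sum of $S+1$ independent geometric variables, $L$ has mean and variance
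$$\mu=\frac{S+1}{\gamma}-1,\qquad \sigma^2=\frac{(S+1)(1-\gamma)}{\gamma^2}.\tag{1}$$
Put $u_k=(k-\mu)/\sigma$. The Berry–Esseen and Bernstein inequalities give
$$\sup_k|F(k)-Q(u_k)|=O(1/\sigma),\qquad \Pr[|L-\mu|\ge t\sigma]\le 2e^{-c\min\{t^2,\,t\sigma\}}.\tag{2}$$
Here and below, $c$ is a positive constant that may change from line to line.

### A. Schedules and Policies

Let $m(n,h)$ be the largest log-size of a code of length $n$ whose codewords all have weight $h$ and whose average error probability on the alive channel is at most $\eta$.

- A *schedule* is a sequence of blocks $(n_j,h_j)$ with $\sum_j n_j\le N$. With $H_j=h_1+\dots+h_j$, block $j$ contains the ones with indices $H_{j-1}<k\le H_j$. It is *completed* if $H_j\le L$. The expected log-volume is
$$V=\sum_jF(H_j)\,m(n_j,h_j).\tag{3}$$
Its maximum $V^*_{\rm ccc}$ is the quantity in [1, Eq. (17)], since the last block can always be padded with zeros.
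- In a *policy*, both terminals learn the damage count after each block, and the next pair $(n_j,h_j)$ may depend on all counts so far. The total length never exceeds $N$. The largest expected sum of $m(n_j,h_j)$ over completed blocks is $V^*_{\rm fb}$.

The counts are independent of the messages and the noise. Hence in both cases a completed block has conditional error probability at most $\eta$.

### B. Asymptotic Regime

For $q\in(0,1)$, let $R_q=(1-q)W_0+qW_1$, and let $I(q)$ be the mutual information for a Bernoulli$(q)$ input. Let $p^*$ maximize $I$, and let $C=I(p^*)$. Define
$$\alpha(q)=D(W_0\|R_q),\qquad \beta(q)=D(W_1\|R_q)-\alpha(q),\qquad \kappa(q)=\sum_y\frac{(W_1(y)-W_0(y))^2}{R_q(y)}.$$
Direct calculation gives
$$I(q)=\alpha(q)+q\beta(q),\qquad I'(q)=\beta(q),\qquad \beta'(q)=-\kappa(q),\qquad \alpha'(q)=q\kappa(q).\tag{4}$$
Let $v_x(q)$ be the variance of $\log(W_x/R_q)$ under $W_x$, and let $\rho(q)=(1-q)v_0(q)+qv_1(q)$. These functions are smooth and positive on $(0,1)$.

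At small error levels, no block of any length beats the mutual information.

**Lemma 1.** *There is $\eta_0\in(0,\frac12)$, depending only on the alive channel, such that $m(n,h)<nI(h/n)$ whenever $\eta\le\eta_0$ and $0<h<n$. For BSC$(0.11)$ one may take $\eta_0=10^{-3}$.*

*Proof:* See Appendix A. ∎

Some restriction on $\eta$ is necessary. On BSC$(0.2)$, the code $\{01,10\}$ has error probability $0.2$ and rate above capacity.

**Standing assumptions.** Unless stated otherwise, the alive channel, $\gamma$, $\eta\in(0,\eta_0]$, and $p\in(0,p^*)$ are fixed, $N=\lfloor\mu/p\rfloor$, and $S\to\infty$. Thus $N$, $S$, and $\sigma^2$ have the same order. We write $z=Q^{-1}(\eta)>0$. The symbols $\alpha,\beta,\kappa,\rho$ without arguments denote values at $p$.

Let $s_0=\alpha/C\in(0,1)$. For $s\in[s_0,1]$, define $q_s\in[p,p^*]$, $\psi(s)$, and $a_s$ by
$$s\,\alpha(q_s)=\alpha,\qquad \psi(s)=s\,\beta(q_s),\qquad a_s=sz\sqrt{\rho(q_s)/q_s}.\tag{5}$$
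Set $\psi(s)=0$ for $s<s_0$. By (4), $\psi'(s)=I(q_s)/q_s\ge c$ on $(s_0,1]$. So $\psi$ is Lipschitz and non-decreasing, and $\psi(1)=\beta>0$. To interpret (5), charge $\alpha$ for each channel use. A one that is delivered with probability $s$ is then best sent at composition $q_s$, and its net value is $\psi(s)$.

For $u\le u_*:=Q^{-1}(s_0)$, put
$$q(u)=q_{Q(u)},\qquad a(u)=a_{Q(u)},\qquad f(u)=-\frac{d}{du}\psi(Q(u))=\frac{\varphi(u)I(q(u))}{q(u)}.$$
The function $b\mapsto f(u)b/2+a(u)/\sqrt b$ on $(0,\infty)$ has a unique minimizer $b(u)$ and minimum $\lambda(u)$, where
$$b(u)=\big(a(u)/f(u)\big)^{2/3},\qquad \lambda(u)=\tfrac32\big(f(u)a(u)^2\big)^{1/3}.\tag{6}$$
The constants in Table I are
$$K=\int_{-\infty}^{\infty}\big[\beta Q(u)-\psi(Q(u))\big]du,\qquad J_0=\int_{-\infty}^{u_*}\lambda(u)\,du,\qquad J_1=\tfrac32(z^2\rho\kappa)^{1/3}.\tag{7}$$
For $0<s<1$, the difference $\beta s-\psi(s)$ is positive and $O(\min\{s,1-s\})$. Hence $0<K<\infty$. Note that $K$ depends on neither $\gamma$ nor $\eta$.

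## III. Achievability Bounds

We measure each block against the tangent to $I$ at $q$:
$$\ell_q(n,h)=\alpha(q)n+\beta(q)h-m(n,h).\tag{8}$$
Let $\mathcal Q=[p/2,(1+p^*)/2]$.

**Lemma 2.** *Uniformly over $q\in\mathcal Q$ and $h/n\in\mathcal Q$,*
$$\ell_q(n,h)\le z\sqrt{n\rho(q)}+\big(\kappa(q)+O(|h/n-q|)\big)\frac{(h-qn)^2}{2n}+O\Big(\frac{|h-qn|}{\sqrt n}+\log(n+2)\Big).\tag{9}$$
*The bound is achieved by codes with maximal error probability at most $\eta$.*

*Proof:* See Appendix B. ∎

### A. Transmission Without Feedback

We begin with a decomposition that is also used in the converse. For a schedule of total weight $H$, let $s_j=F(H_j)$ and
$$A_j=\sum_{H_{j-1}<k\le H_j}\big[\psi(F(k))-\psi(s_j)\big],\qquad E_j=\alpha n_j+\psi(s_j)h_j-s_j\,m(n_j,h_j).\tag{10}$$
The term $A_j$ is the cost of making each one wait for the end of its block, and $E_j$ is the coding loss. Define
$$\mathrm{Loss}=\alpha\Big(N-\sum_jn_j\Big)+\sum_{k>H}\psi(F(k))+\sum_j(A_j+E_j).\tag{11}$$
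Then $V=\alpha N+\sum_{k\ge1}\psi(F(k))-\mathrm{Loss}$ identically.

Since $\sum_{k\ge1}F(k)=\mu$, the middle sum equals $\beta\mu-\sum_k[\beta F(k)-\psi(F(k))]$. By (2), indices with $|u_k|>\log\sigma$ contribute $o(1)$ to the last sum. The other indices form a Riemann sum equal to $K\sigma+O(\log\sigma)$. As $\alpha N+\beta\mu=NI(p)+O(1)$, every schedule satisfies
$$V=NI(p)-K\sigma-\mathrm{Loss}+O(\log\sigma).\tag{12}$$

We record two further facts. First, (5) gives
$$E_j=s_j\,\ell_{q_{s_j}}(n_j,h_j)\qquad\text{if }s_j\ge s_0.\tag{13}$$
Second, if $u_{H_j}\le u_*$, replacing $F(k)$ by $Q(u_k)$ in (10) gives
$$A_j=\tilde f_j\,\frac{h_j^2}{2\sigma}+O(h_j/\sigma),\tag{14}$$
where $\tilde f_j$ lies between the extreme values of $f$ on the $u$-interval spanned by the block.

**Theorem 1.** *Under the standing assumptions,*
$$V^*_{\rm ccc}\ge NI(p)-z\sqrt{N\rho}-K\sigma-(J_0+o(1))\sigma^{2/3}.$$

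*Proof:* Fix $\delta>0$. For $1\le i\le\lceil(u_*+\log\sigma)/\delta\rceil$, let $U_i=(u_*-i\delta,\,u_*-(i-1)\delta]$. Let $\bar f_i$ and $\bar a_i$ be the suprema of $f$ and $a$ on $U_i$, and put $\bar b_i=(\bar a_i/\bar f_i)^{2/3}\ge c$.

Split the ones with $u_k\in U_i$ into $t_i=\lceil\delta\sigma^{1/3}/\bar b_i\rceil$ consecutive blocks whose weights differ by at most one. Give each such block the length $n_j=\lceil h_j/q(u_{H_j})\rceil$. These blocks use $O(\sigma\log\sigma)$ symbols in total. Precede them by one block containing all earlier ones and all remaining symbols.

The first block has $n_1=N-O(\sigma\log\sigma)$, $h_1-pn_1=O(\sigma\log\sigma)$, and $s_1\ge1-\sigma^{-10}$. By Lemma 2,
$$A_1+E_1\le z\sqrt{N\rho}+O(\log^2\sigma).$$
The first term of (11) vanishes, and the second is $O(1)$ by (2).

For the other blocks, replacing $s_j$ by $Q(u_{H_j})$ changes $E_j$ by $O(n_j/\sigma)=O(1)$. So (13) and Lemma 2 give $E_j\le\bar a_i\sqrt{h_j}+O(\log\sigma)$ for the blocks in $U_i$. Summing over these blocks, with (14) and the Cauchy–Schwarz inequality,
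$$\sum_jA_j\le\tfrac12\delta\bar f_i\bar b_i\,\sigma^{2/3}+O(1),\qquad \sum_jE_j\le\delta\bar a_i\bar b_i^{-1/2}\sigma^{2/3}+O(\sqrt\sigma).$$
There are $O(\log\sigma)$ intervals, so
$$\mathrm{Loss}\le z\sqrt{N\rho}+\sigma^{2/3}\sum_i\tfrac32\delta(\bar f_i\bar a_i^2)^{1/3}+O(\sqrt\sigma\log\sigma).$$
Let $S\to\infty$ and then $\delta\to0$. The sum tends to $J_0$, by continuity and the Gaussian decay of $f$. Now apply (12). ∎

### B. Damage Count Feedback Improves Performance

With feedback, the transmitter can measure the damage caused by one long block and adjust the composition of the next. The second block must be long enough that the adjustment is mild, yet short enough that its dispersion penalty is small.

**Theorem 2.** *Under the standing assumptions, a policy with three blocks of fixed lengths and two damage reports achieves*
$$V\ge NI(p)-z\sqrt{N\rho}-(J_1+o(1))\sigma^{2/3}.$$

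*Proof:* Fix $\theta>0$, and let $n_2=\lfloor\theta\sigma^{4/3}\rfloor$, $n_3=\lfloor\sigma\rfloor$, and $n_1=N-n_2-n_3$. Let $d_i$ be the total damage after block $i$, and put
$$\mu_0=\mu,\qquad \mu_i=H_i+(S+1-d_i)/\gamma-1.$$
Choose the weights by
$$H_1=\lfloor\mu_0-p(n_2+n_3)\rfloor,\qquad H_2=\lfloor\mu_1-pn_3\rfloor,\qquad H_3=\lfloor\mu_2-\sqrt{n_3}\log\sigma\rfloor.$$
Call step $i$ *typical* if $|\mu_i-\mu_{i-1}|\le\sqrt{n_i}\log\sigma$. After an atypical step, stop and keep $\mu_i$ constant.

Write $\xi=\mu_1-\mu_0$. As long as the preceding steps are typical,
$$h_1=pn_1+O(1),\qquad h_2=pn_2+\xi+O(1),\qquad h_3=pn_3+O(\sigma^{2/3}\log\sigma).$$
Thus $h_i/n_i\to p$ uniformly, and the policy is well defined for large $S$.

Given the past, $\mu_i-\mu_{i-1}=h_i-(d_i-d_{i-1})/\gamma$ is a centered, scaled binomial variable. Hence $\mathbb E\mu_2=\mu$ and $\mathbb E\xi^2=h_1(1-\gamma)/\gamma\le\sigma^2$. By Hoeffding's inequality, all three steps are typical except with probability at most $6e^{-2\gamma^2\log^2\sigma}$.

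When they are, $\mu_3\ge H_3$, so $d_3\le S$ and all blocks are completed. By Lemma 2, their volume is
$$\alpha N+\beta H_3-\sum_{i=1}^3\ell_p(n_i,h_i)\ge\alpha N+\beta\mu_2-z\sqrt{N\rho}-z\sqrt{n_2\rho}-(\kappa+o(1))\frac{\xi^2}{2n_2}-O(\sqrt\sigma\log\sigma).$$
All these quantities are polynomially bounded in $\sigma$, so the atypical event changes their expectations by $o(1)$. Therefore
$$V\ge NI(p)-z\sqrt{N\rho}-\Big(z\sqrt{\rho\theta}+\frac{\kappa}{2\theta}+o(1)\Big)\sigma^{2/3}.$$
The minimum of $z\sqrt{\rho\theta}+\kappa/(2\theta)$ is $J_1$, attained at $\theta^3=\kappa^2/(z^2\rho)$. ∎

*Remark:* It suffices that the transmitter learns the counts. It can announce $h_2$ and $h_3$ in prefixes, sending each bit as $O(\log N)$ repetitions of $01$ or $10$, with total error probability at most $1/N$. The proof of Lemma 2 is unchanged at error level $\eta-1/N$, so this costs $O(\log^2N)$.

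## IV. Converse Bounds

### A. Upper Bound on Transmission Volume

A converse must handle blocks of every length and composition. The next lemma does so.

**Lemma 3.** *There are $c,c_1>0$ such that, for all $q\in\mathcal Q$, $n\ge1$, and $0\le h\le n$,*
$$\ell_q(n,h)\ge z\sqrt{n\rho(q)}+c\,(h-qn)^2/n-c_1\log(n+2),\tag{15}$$
$$\ell_q(n,h)\ge c\sqrt n+c\,(h-qn)^2/n.\tag{16}$$

*Proof:* See Appendix C. ∎

The logarithmic errors in (15) do not accumulate over many blocks.

**Lemma 4.** *Let $t_j$ be positive integers with sum $T$, and suppose that $y_j\ge\max\{c\sqrt{t_j},\,a\sqrt{t_j}-c_1\log(t_j+2)\}$. Then $\sum_jy_j\ge a\sqrt T-O(\log(T+2))$, uniformly for $a$ in a compact subset of $(0,\infty)$.*

*Proof:* See Appendix D. ∎

Consider any blocks with total length at most $r$ and total weight at most $w$. Add all-zero blocks to bring the length to $r$, and apply Lemmas 3 and 4. For every $q\in[p/2,p^*]$ we have $\beta(q)\ge0$, and so
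$$\sum_jm(n_j,h_j)\le\alpha(q)r+\beta(q)w-z\sqrt{r\rho(q)}+O(\log(r+2)).\tag{17}$$

We also need Lemma 3 in terms of weight.

**Lemma 5.** *Every block has $E_j\ge0$. If $s_j\ge s_0$, then*
$$E_j\ge a_{s_j}\sqrt{h_j}-O(\log(h_j+2)),\qquad E_j\ge c\sqrt{h_j}+c\,h_j(h_j/n_j-q_{s_j})^2.\tag{18}$$

*Proof:* See Appendix E. ∎

### B. Converse Without Feedback

**Theorem 3.** *Under the standing assumptions,*
$$V^*_{\rm ccc}=NI(p)-z\sqrt{N\rho}-K\sigma-(J_0+o(1))\sigma^{2/3}.$$

*Proof:* By Theorem 1 and (12), it suffices to prove $\mathrm{Loss}\ge z\sqrt{N\rho}+(J_0-o(1))\sigma^{2/3}$ for schedules with
$$\mathrm{Loss}\le z\sqrt{N\rho}+O(\sigma^{2/3})=O(\sigma).\tag{19}$$
All terms of (11) are nonnegative. We ignore blocks of weight zero.

*Step 1: Early blocks.* Let $k_0=\lfloor\mu-\sigma\log\sigma\rfloor$. The indices $k_0<k\le\mu-\frac12\sigma\log\sigma$ all have $\psi(F(k))=\beta-o(1)$. If $H\le k_0$, they contribute $\Omega(\sigma\log\sigma)$ to (11), contradicting (19). So some block $j_0$ contains $k_0$. If $u_{H_{j_0}}$ were bounded below along a subsequence, the same indices would give $A_{j_0}=\Omega(\sigma\log\sigma)$. Hence $u_{H_{j_0}}\to-\infty$ and $s_{j_0}\to1$.

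For $j<j_0$ we have $s_j\ge F(k_0)\ge1-\sigma^{-10}$. Since $a_s$ is Lipschitz in $s$, (18) gives
$$E_j\ge a_1\sqrt{h_j}-O(\log(h_j+2)).$$
For block $j_0$, with weight $h$ and alive probability $s$, the same bound holds with the additional error $O((1-s)\sqrt h)$. If $h\le2\sigma\log\sigma$, this error is $o(\sigma^{2/3})$. Otherwise at least half of the ones in the block have index at most $k_0$. Then $A_{j_0}\ge ch(1-s-\sigma^{-10})$, which absorbs the error up to $o(1)$.

Each of these blocks also has $E_j\ge c\sqrt{h_j}$. Lemma 4 therefore gives
$$\sum_{j\le j_0}(A_j+E_j)\ge a_1\sqrt{k_0}-o(\sigma^{2/3})=z\sqrt{N\rho}-o(\sigma^{2/3}).$$
By (19), all remaining terms of (11) sum to $O(\sigma^{2/3})$.

*Step 2: Later blocks have weight $o(\sigma)$.* Fix a compact interval $U\subset(-\infty,u_*)$ and a slightly larger compact neighborhood $U'\subset(-\infty,u_*)$. On $U'$, both $f$ and $\psi\circ Q$ are bounded away from zero.

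Every index with $u_k\in U$ is used, since otherwise the second term of (11) would be $\Omega(\sigma)$. Such an index lies in a block $j>j_0$. This block contains $h'=\min\{h_j,\lfloor c\sigma\rfloor\}$ consecutive indices with $u_k\in U'$. By (2), $A_j\ge ch'^2/\sigma-O(1)$. As $A_j=O(\sigma^{2/3})$, we get $h_j=O(\sigma^{5/6})$.

*Step 3: The loss per one.* For an index $k$ in block $j$ with $u_k\in U$, put
$$e_k=\sigma^{1/3}(A_j+E_j)/h_j,\qquad b_j=h_j\sigma^{-2/3}.$$
If $h_j<\log\sigma$, the second bound in (18) gives $e_k\to\infty$. Otherwise, Step 2, (14), and the first bound in (18) give, uniformly,
$$e_k\ge(1-o(1))\Big(\frac{f(u_k)b_j}{2}+\frac{a(u_k)}{\sqrt{b_j}}\Big)-o(1).\tag{20}$$
In both cases $e_k\ge\lambda(u_k)-o(1)$. Together with Step 1,
$$\frac{\mathrm{Loss}-z\sqrt{N\rho}}{\sigma^{2/3}}\ge\frac1\sigma\sum_{k:\,u_k\in U}e_k-o(1)\ge\int_U\lambda(u)\,du-o(1).\tag{21}$$
Letting $U$ increase to $(-\infty,u_*)$ completes the proof. ∎

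### C. Converse With Feedback

No number of damage reports improves on Theorem 2.

**Theorem 4.** *Under the standing assumptions,*
$$V^*_{\rm fb}=NI(p)-z\sqrt{N\rho}-(J_1+o(1))\sigma^{2/3}.$$
*In particular, $V^*_{\rm fb}-V^*_{\rm ccc}=K\sigma+O(\sigma^{2/3})$.*

*Proof:* Fix a policy, let $\mathcal V$ be its realized log-volume, and put
$$Z=\sigma^{-2/3}\big(\alpha N+\beta L-z\sqrt{N\rho}-\mathcal V\big).$$
We must show that $\mathbb EZ\ge J_1-o(1)$, uniformly over policies. Call a block *long* if its length exceeds $N-\sigma^{3/2}$. At most one long block is sent.

*Step 1: No long block is completed.* Add all-zero blocks of length one to the completed blocks until the total length is $N$. Split the blocks into two groups of total lengths $r$ and $N-r$, both at least $\sigma^{3/2}$. To do so, take the longest block alone if it has length at least $\sigma^{3/2}$, and otherwise collect blocks until their total first reaches $\sigma^{3/2}$.

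The weights of the two groups sum to at most $L$. Applying (17) with $q=p$ to each group gives
$$\sigma^{2/3}Z\ge z\sqrt\rho\,\big(\sqrt r+\sqrt{N-r}-\sqrt N\big)-O(\log\sigma)\ge c\sigma^{3/4}.$$
Thus $Z\to\infty$ uniformly on this event.

*Step 2: A long block $(n,h)$ is completed.* Put $r=N-n<\sigma^{3/2}$ and $w=L-h$. Apply (15) at $p$ to the long block, and (17) at any $q\in[p/2,p^*]$ to the other completed blocks. Since $\sqrt N-\sqrt n=O(\sqrt\sigma)$,
$$\sigma^{2/3}Z\ge(\alpha-\alpha(q))r+(\beta-\beta(q))w+z\sqrt{r\rho(q)}-O(\sqrt\sigma).$$
This holds for each outcome, so $q$ may depend on the outcome.

Fix $T>0$. For $|\tau|\le T$, choose $q$ with $\beta-\beta(q)=\tau\sigma^{-1/3}$. By (4),
$$\alpha(q)-\alpha=p\tau\sigma^{-1/3}+\frac{\tau^2}{2\kappa}\sigma^{-2/3}+O(1/\sigma).$$
Write $\theta=r\sigma^{-4/3}$ and $\zeta=(w-pr)/\sigma$. Substituting and optimizing over $\tau$ gives $Z\ge g_{\theta,T}(\zeta)-o(1)$ uniformly, where
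$$g_{\theta,T}(\zeta)=\min\Big\{T,\ z\sqrt{\rho\theta}+\max_{|\tau|\le T}\Big(\tau\zeta-\frac{\theta\tau^2}{2\kappa}\Big)\Big\}.$$
Since $g_{\theta,T}\le T$, Step 1 extends this bound to a long block that is started but not completed.

*Step 3: Averaging.* Condition on the history at the moment a long block is started on the alive channel. This fixes $h$ and $\theta$. Fewer than $\sigma^{3/2}=o(S)$ ones have been sent, so $L$ is a known constant plus a sum of $(1-o(1))S$ independent geometric variables. By the Berry–Esseen inequality, $\zeta$ is within Kolmogorov distance $o(1)$ of $\zeta_0+G$, where $\zeta_0$ is fixed by the history and $G$ is standard Gaussian.

The function $g_{\theta,T}$ takes values in $[0,T]$, and its sublevel sets are centered intervals. Among intervals of a given length, the centered one has the largest Gaussian measure. Hence the conditional mean of $Z$ is at least $\mathbb Eg_{\theta,T}(G)-o(1)$. If no long block is started while the channel is alive, then $Z\ge T$ by Step 1. Therefore
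$$\liminf_{S\to\infty}\mathbb EZ\ge\inf_{\theta\ge0}\mathbb Eg_{\theta,T}(G).$$

Let $T\to\infty$ along a sequence on which near-minimizers $\theta_T$ converge to some $\theta\in[0,\infty]$. For $G\ne0$, the value $g_{\theta_T,T}(G)$ tends to $z\sqrt{\rho\theta}+\kappa G^2/(2\theta)$, read as $\infty$ if $\theta\in\{0,\infty\}$. By Fatou's lemma,
$$\liminf_{S\to\infty}\mathbb EZ\ge\min_{\theta>0}\Big(z\sqrt{\rho\theta}+\frac\kappa{2\theta}\Big)=J_1.\qquad∎$$

### D. Codes of Arbitrary Composition

We now let each block use any codebook with *maximal* error probability at most $\eta$, which is the criterion of [3]. Messages are independent and uniform, and a completed block with $M$ messages contributes $\log M$.

**Theorem 5.** *There is $\eta_1\in(0,\eta_0]$, depending only on the alive channel and $p$, such that for $\eta\le\eta_1$ the optimal volumes of these codes, without and with feedback, have the expansions in Theorems 3 and 4.*

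*Proof:* Achievability follows from the last sentence of Lemma 2. For the converse, let $\omega=\min_{x,y}W_x(y)$. A code with $M\ge2$ has maximal error probability at least $\omega^n$, so its length satisfies $n\ge n_0:=\log\eta/\log\omega$.

Let $\pi(h)$ be the fraction of codewords with weight $h$. They form a constant composition code with error probability at most $\eta$, so
$$\log M\le m(n,h)+\log(1/\pi(h)).$$
The last term is nonnegative, and its mean given the past is at most $\log(n+1)$. At most one block is started on the alive channel and not completed. Hence
$$V\le\mathbb E\sum_{j\text{ completed}}\tilde m(n_j,h_j)+\log(N+1),\qquad \tilde m(n,h)=m(n,h)+\mathbf 1\{n\ge n_0\}\log(n+1).$$
Given the randomness that selects the messages, the pairs $(n_j,h_j)$ form a schedule or a policy.

The two converse proofs use only $m\ge0$, (15), and (16). The function $\tilde m$ satisfies (15) with a larger $c_1$. Since $m$ is non-decreasing in $\eta$, the constant in (16) for $\eta_0$ is valid for every $\eta\le\eta_0$. As $n_0\to\infty$ when $\eta\to0$, the function $\tilde m$ satisfies (16) with half that constant once $\eta$ is small. Both converses therefore apply to $\tilde m$. ∎

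## V. Lengths and Hamming Weights of Optimal Codes

### A. The Limiting Profile

The proof of Theorem 3 also determines the shape of good schedules. After rescaling by $\sigma^{2/3}$, their weights follow $b(u)$ and their lengths follow $b(u)/q(u)$.

**Theorem 6.** *Under the standing assumptions, consider schedules with $V=V^*_{\rm ccc}-o(\sigma^{2/3})$ along a sequence $S\to\infty$. Fix a compact interval $U\subset(-\infty,u_*)$ and $\delta>0$. Then all but $o(\sigma)$ of the indices $k$ with $u_k\in U$ lie in a block $(n,h)$ with*
$$|h\sigma^{-2/3}-b(u_k)|\le\delta,\qquad |h/n-q(u_k)|\le\delta.$$

*Proof:* Suppose that $k$ violates the first condition. Since the minimizer in (6) is unique, Step 3 of Theorem 3 gives $e_k\ge\lambda(u_k)+c$ for large $S$, where $c$ depends on $U$ and $\delta$. If $k$ violates the second condition, (18) gives $e_k\to\infty$.

Now suppose that at least $\delta'\sigma$ indices violate a condition, for some $\delta'>0$ and infinitely many $S$. Apply (21) on intervals containing $U$ and increasing to $(-\infty,u_*)$. Along this subsequence, the left side of (21) has lower limit at least $J_0+c\delta'$. By (12) and Theorem 3 it tends to $J_0$, a contradiction. ∎

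In particular, third-order optimality without feedback requires $\Omega(S^{1/6})$ blocks, compared with three blocks when feedback is available.

**Corollary 1.** *Let the alive channel be BSC$(\varepsilon)$ with $0<\varepsilon<\frac12$, under the standing assumptions.*

1. *The limiting length profile $b(u)/q(u)$ is strictly decreasing.*
2. *If $\alpha(p)\le Q(\sqrt3)\,C$, then $b(u)$ is strictly increasing near $u_*$. For all large $S$, every schedule with non-increasing weights then has $V\le V^*_{\rm ccc}-cS^{1/3}$.*
3. *For every $\Gamma$ there are $\varepsilon$ and $p$ such that, for all large $S$, every optimal schedule has a block at least $\Gamma$ times as heavy as an earlier block of positive weight.*

*Proof:* By (6), with $q=q(u)$,
$$b(u)^3=z^2\Big(\frac{Q(u)}{\varphi(u)}\Big)^2\,\frac{q\rho(q)}{I(q)^2}.\tag{22}$$
Let $t=1-2\varepsilon$ and $\operatorname{logit}x=\log\frac x{1-x}$. Then $\rho(q)=\varepsilon(1-\varepsilon)[(1-q)\Delta_0^2+q\Delta_1^2]$, where
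$$\Delta_0=\operatorname{logit}(\varepsilon+tq)-\operatorname{logit}\varepsilon,\qquad \Delta_1=\operatorname{logit}(1-\varepsilon)-\operatorname{logit}(\varepsilon+tq).\tag{23}$$

1) On $[0,\frac12]$, $\Delta_0$ is concave and vanishes at $0$, while $\Delta_1$ is positive and decreasing. So $\rho(q)/q^2$ decreases in $q$. Also $q(u)$ and $I(q(u))$ increase in $u$, and $Q/\varphi$ decreases. The claim follows on dividing (22) by $q^3$.

2) Let $\nu=\varphi(u_*)/Q(u_*)$. At $q=\frac12$, symmetry gives $I'=\rho'=0$, and $\kappa(\frac12)=4t^2$. Differentiating $Q(u)\alpha(q(u))=\alpha$ gives $q'(u_*)=C\nu/(2t^2)$. Hence the left derivative of $\log b^3$ at $u_*$ is
$$2(u_*-\nu)+\frac{C\nu}{t^2}\ \ge\ 2u_*-\frac{3\nu}2\ >\ \frac{u_*^2-3}{2u_*}\ \ge\ 0.$$
These steps use Pinsker's inequality $C\ge t^2/2$, the Mills ratio bound $\nu<u_*+1/u_*$, and the hypothesis, which says that $u_*\ge\sqrt3$.

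Thus $b$ increases near $u_*$. By Theorem 6, schedules with non-increasing weights cannot come within $o(\sigma^{2/3})$ of the optimum along any subsequence.

3) Let $\chi(q)=q\rho(q)/I(q)^2$. Fix $\hat q\in(0,\frac12)$, and for $p<\hat q$ define $\hat u$ by $q(\hat u)=\hat q$. As $p\to0$, we have $u_*\to\infty$, while $Q(\hat u)/Q(u_*)=C/\alpha(\hat q)$ stays fixed. So $u_*-\hat u\to0$, and (22) gives
$$b(u_*)^3/b(\hat u)^3\to\chi(\tfrac12)/\chi(\hat q).$$
By (23), the right side tends to $D(W_1\|W_0)^2/(8C^2)$ as $\hat q\to0$. This is unbounded as $\varepsilon\to0$. Apply Theorem 6. ∎

### B. Numerical Examples

For BSC$(0.11)$, we have $\alpha(0.075)<0.0137$ and $Q(\sqrt3)C>0.0144$. So with the parameters $\gamma=\frac12$ and $\eta=10^{-3}$ of [1], optimal weights fail to be non-increasing for each $p\le0.075$ and all sufficiently large $S$.

The rule on lengths holds for the limiting profile of a BSC, but it can fail at finite length. Take BSC$(10^{-4})$, $\eta=10^{-3}$, $\gamma=\frac14$, $S=0$, and $N=10$. This example is a direct computation and does not use the standing assumptions.

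For $n\le10$, the code of all words of weight $h$ has error probability at most $10^{-4}n\le\eta$. A larger code must repeat a codeword, so its error probability is at least $1/(\binom nh+1)\ge1/253>\eta$. Hence $m(n,h)=\log\binom nh$ exactly. Since $F(h)=(3/4)^h$, the optimal volume satisfies $V_0=V_1=0$ and
$$V_N=\max_{1\le h\le n\le N}\Big(\frac34\Big)^h\Big[\log\binom nh+V_{N-n}\Big].$$

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $V_N$ | 0.5199 | 0.8240 | 1.0397 | 1.2952 | 1.5233 | 1.7125 | 1.8744 | 2.0157 | 2.1822 |
| first block | (2,1) | (3,1) | (4,1) | (5,2) | (6,2) | (7,2) | (8,2) | (9,2) | (4,1) |

At $N=10$, every other first block gives less than $2.179$. At $N=6$, every other first block gives less than $1.45$. The unique optimal schedule is therefore $(4,1)$ followed by $(6,2)$. Its second block is both longer and heavier than its first.

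## VI. Conclusion and Future Work

For positive alive channels, small fixed error levels, and lengths proportional to the damage threshold with binding wear, we have found the throughput of constant composition codes up to $o(S^{1/3})$. Uncertainty about the lifetime costs $K\sigma$ without feedback. Two damage reports reduce this cost to $J_1\sigma^{2/3}$, and further reports do not improve the constant. Neither optimal weights nor optimal lengths need be monotone.

Our converses do not cover codebooks of variable weight under the average error criterion. Other cases left open here are unlimited total length, alive channels with zero transition probabilities, and random thresholds, for which a damage count resolves only part of the uncertainty.

## Appendix A: Proof of Lemma 1

Consider a code with $M$ codewords of length $n$ and weight $h$. Let $\mathbf c$ be the codeword of a uniform message, $\mathbf Y$ the output, and $\mathcal A$ the event of correct decoding. Put $\Lambda_q=\sum_i\log\big(W_{c_i}(Y_i)/R_q(Y_i)\big)$. The law of $\Lambda_q$ is the same for every message and is that of a sum of independent terms. Since the decoding regions partition the output space,
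$$\mathbb E[e^{-\Lambda_q}\mathbf 1_{\mathcal A}]=1/M.\tag{24}$$

Take $q=h/n$ and $X=\Lambda_q-nI(q)$. Then $X$ has mean zero and variance
$$v=(n-h)v_0(q)+hv_1(q)\ge v_{\min}:=\min\Big\{\min_{[0,1/2]}v_1,\ \min_{[1/2,1]}v_0\Big\}>0.$$
Its summands are uniformly bounded, so $\mathbb EX^4\le3v^2+O(v)\le kv^2$ for a constant $k$ depending only on the channel.

Let $\delta=k^{1/4}\eta^{3/4}$ and $X^-=\max\{-X,0\}$. Hölder's inequality, as in the fourth moment method [16], gives
$$\mathbb E[|X|\mathbf 1_{\mathcal A^c}]\le\delta\sqrt v,\qquad \mathbb EX^-=\tfrac12\mathbb E|X|\ge\tfrac12\sqrt{v/k}.$$
Use $e^{-x}\ge1-x+\frac12(x^-)^2$ and $\mathbb E[(X^-)^2\mathbf 1_{\mathcal A}]\ge(\mathbb E[X^-\mathbf 1_{\mathcal A}])^2$ in (24). For $\delta\le1/(2\sqrt k)$, this yields
$$\frac{e^{nI(q)}}M\ge1-\eta-\delta\sqrt v+\frac v2\Big(\frac1{2\sqrt k}-\delta\Big)^2.\tag{25}$$
For small $\eta$, the right side exceeds $1$ for all $v\ge v_{\min}$.

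For BSC$(\varepsilon)$ with $\varepsilon=0.11$, each summand is a centered Bernoulli$(\varepsilon)$ variable multiplied by $-\Delta_0$ or $-\Delta_1$ from (23). Its kurtosis is $1/(\varepsilon(1-\varepsilon))-3<7.22$, so we may take $k=7.22$. Both multipliers occur, and $\Delta_0+\Delta_1=2\log(89/11)$. Hence $v\ge2\varepsilon(1-\varepsilon)\log^2(89/11)>0.85$. For $\eta\le10^{-3}$ we have $\delta<0.01$, and the right side of (25) is at least $0.999-0.01\sqrt v+0.015v>1$.

## Appendix B: Proof of Lemma 2

Feinstein's lemma [14], [4] states the following. For any input law $P$ with output law $P_{\mathbf Y}$, any $M$, and any $\Gamma>0$, there is a code with $M$ codewords in the support of $P$ and maximal error probability at most
$$\Pr\big[W^n(\mathbf Y|\mathbf X)/P_{\mathbf Y}(\mathbf Y)\le\Gamma\big]+M/\Gamma.$$

Let $x=h/n$, and let $P$ be uniform on the words of weight $h$. These words have total probability at least $1/(n+1)$ under i.i.d. Bernoulli$(x)$ inputs, so $P_{\mathbf Y}\le(n+1)R_x^n$. With $\Gamma=nM$, the error probability is at most $\Pr[\Lambda_x\le\log(n(n+1)M)]+1/n$.

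The summands of $\Lambda_x$ are bounded, with variances bounded below uniformly for $x\in\mathcal Q$. The Berry–Esseen inequality therefore gives
$$m(n,h)\ge nI(x)-z\sqrt{n\rho(x)}-O(\log(n+2)).$$
Expanding $I(x)$ and $\sqrt{\rho(x)}$ around $q$, using (4), gives (9).

## Appendix C: Proof of Lemma 3

Let $x=h/n$ and $q'=(q+x)/2$. Then $q'$ lies in a fixed compact subset of $(0,1)$. By (24), correct decoding together with $\Lambda_{q'}\le\log(M/n)$ has probability at most $1/n$. This gives the bound of Verdú–Han type [15]
$$\Pr[\Lambda_{q'}\le\log(M/n)]\le\eta+1/n.$$
By the Berry–Esseen inequality, uniformly in $q$ and $x$,
$$m(n,h)\le n[\alpha(q')+\beta(q')x]-z\sqrt{n[(1-x)v_0(q')+xv_1(q')]}+O(\log(n+2)).$$
By (4),
$$[\alpha(q)+\beta(q)x]-[\alpha(q')+\beta(q')x]=\int_q^{q'}\kappa(y)(x-y)\,dy\ge c(x-q)^2.$$
The square root differs from $\sqrt{n\rho(q)}$ by $O(\sqrt n\,|x-q|)$. Half of the term $cn(x-q)^2$ absorbs this difference up to a constant, which proves (15).

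For large $n$, (15) implies (16). Finitely many pairs $(n,h)$ remain, and by compactness of $\mathcal Q$ it suffices to show $\ell_q(n,h)>0$ for each. If $0<h<n$, this follows from Lemma 1 and the concavity of $I$. If $h\in\{0,n\}$, then $m(n,h)=0$ because $\eta<\frac12$, so $\ell_q$ equals $nD(W_0\|R_q)$ or $nD(W_1\|R_q)$. Both are positive.

## Appendix D: Proof of Lemma 4

The function $g(t)=a/\sqrt t-c_1\log(t+2)/t$ is decreasing for $t$ at least some constant $t_0$. For large $T$ we also have $g(T)\le c/\sqrt{t_0}$. Then $y_j/t_j\ge g(T)$ for every $j$, whether $t_j\ge t_0$ or $t_j<t_0$. Summing gives $\sum_jy_j\ge Tg(T)=a\sqrt T-c_1\log(T+2)$. Bounded values of $T$ are absorbed by the error term.

## Appendix E: Proof of Lemma 5

Drop the index $j$. If $s<s_0$, then $E\ge\alpha n-s_0m(n,h)=s_0\ell_{p^*}(n,h)\ge0$.

If $s\ge s_0$, put $q=q_s$ and use (13). The second bound in (18) follows from (16) and $n\ge h$. For the first bound, split the quadratic term of (15) into two halves. Since
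$$\big|\sqrt n-\sqrt{h/q}\big|\le\frac{|h-qn|}{q\sqrt n},$$
one half lets us replace $\sqrt n$ by $\sqrt{h/q}$ at a cost of $O(1)$. If $n\le2h/q$, then $\log(n+2)=O(\log(h+2))$. Otherwise $(h-qn)^2/n\ge q^2n/4$, and the other half absorbs $c_1\log(n+2)$ up to a constant.
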